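# Optimal query complexity of learning a sparse matrix approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning the best approximation with a prescribed sparsity pattern to an $m\times n$ matrix that is accessible only through matrix-vector products. Musco and Ramesh recently showed that the degeneracy $k$ of the pattern governs the number of products, and asked whether the factor $\log(m+n)$ in their upper bound can be removed. We show that it can. A simple estimator based on one pair of Gaussian sketches is unbiased and attains a $(1+\varepsilon)$-approximation from $O(k/\varepsilon)$ non-adaptive products. We then determine the optimal number of products, up to absolute constants, for every pattern and every $\varepsilon\in(0,1]$. It is given by a tradeoff between reading some rows and columns exactly and sketching the rest. The upper bound is attained in polynomial time, and the lower bound holds for all adaptive randomized algorithms.

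## I. Introduction

Many matrices in machine learning and scientific computing can be applied to vectors but are too costly to write down. Examples include the Hessian of a neural network [1] and the solution operator of a differential equation [2]. A basic learning task is to find a structured approximation of such a matrix from few products [3]. The task is agnostic: the matrix need not have the structure, and the learner competes with its best structured approximation.

One of the oldest structures is a prescribed sparsity pattern. When the matrix fits the pattern exactly, it can be recovered by grouping columns [4]. It can also be recovered by substitution, in which entries that are already known are subtracted from the remaining equations [5]–[7]. When the fit is inexact, each substitution passes an error on to later ones, and these errors may accumulate.

For the agnostic problem, [8] fitted each row by least squares against a Gaussian sketch. This takes $O(r/\varepsilon)$ products when every row of the pattern has at most $r$ entries, and [8] proved a matching lower bound for patterns with about $r$ entries in every row and column. Rows that lie in prescribed subspaces were treated in [9]. Row counts can be very pessimistic, however, when products with the transpose are also available.

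For general patterns, the closest work is that of Musco and Ramesh [10], who proved upper and lower bounds in terms of the *degeneracy* of the pattern, defined in Section II. Their upper bound contains a factor $\log(m+n)$, and they posed its removal as an open problem [10, Sec. 5]. The question is whether the cost of learning must grow with the size of the matrix when the degeneracy stays bounded.

Two difficulties stand in the way. If the sketch has bounded width and the matrix is large, some local least squares problems are badly conditioned, so a union bound is unavailable. Moreover, when one sketch is reused, the error entering a local problem depends on the same vectors that determine its conditioning.

In this paper, we overcome both difficulties with a diagonal upper bound on the inverse of a Gram matrix. Each diagonal entry is controlled by the randomness of a single Gaussian vector, whatever the other vectors are. Our analysis shows that (1) least squares substitution with one pair of sketches is unbiased; (2) its mean square error (MSE) has a bound that is independent of the size of the matrix; and (3) error propagation affects this bound only at lower order.

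The sketch depends on the pattern only through an upper bound on its degeneracy. The same products can therefore be used to fit several candidate patterns.

Our contributions are (1) an $O(k/\varepsilon)$ bound for every pattern of degeneracy $k$, which answers the question of [10]; and (2) an explicit formula for the optimal number of products for every pattern and accuracy, tight up to absolute constants.

## II. Background

Let $A\in\mathbb R^{m\times n}$ be unknown, and let $S\subseteq[m]\times[n]$ be a known pattern. A *query* returns $Ax$ or $A^Tx$ for a vector $x$ chosen by the learner. Let $A_S$ agree with $A$ on $S$ and vanish elsewhere. For every $B$ supported on $S$,
$$
\|A-B\|_F^2=\|A-A_S\|_F^2+\|B-A_S\|_F^2. \tag{1}
$$
Given $\varepsilon\in(0,1]$, the goal is to output $B$ supported on $S$ such that
$$
\|A-B\|_F\le(1+\varepsilon)\|A-A_S\|_F. \tag{2}
$$
The *query complexity* $Q_\varepsilon(S)$ is the least $t$ for which some randomized algorithm makes at most $t$ queries and, for every $A$, achieves (2) with probability at least $2/3$. Queries may depend on earlier answers.

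We view $S$ as a bipartite graph whose vertices are the rows and the columns. A *position* is an unordered pair $uv$ consisting of a row and a column, and $A_{uv}=A_{vu}$ denotes the entry there. For a vertex set $T$, the pattern $S-T$ is obtained by deleting the rows and columns in $T$.

The *degeneracy* $k(S)$ is the largest minimum degree of a subgraph of $S$, and is zero when there are no edges. Equivalently, it is the least $k$ for which the vertices can be ordered so that each set
$$
N(v)=\{u>v:\ uv\in S\}
$$
has size $k_v\le k$. Such an order can be found in linear time [11], and we fix one.

## III. Proposed Method

We first analyze an estimator whose cost depends only on $k(S)$. We then combine it with direct reads of rows and columns to obtain an optimal algorithm.

### A. Problem Formulation

Let $k=k(S)\ge1$ and fix an integer $s\ge32k$. Draw independent vectors $g_v\sim\mathcal N(0,I_s)$, one for each vertex. With $s$ products by $A$ and $s$ products by $A^T$, we obtain
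$$
y_v=\sum_u A_{vu}\,g_u\in\mathbb R^s
$$
for every vertex $v$, where $u$ ranges over the side opposite to $v$.

Let $G_v\in\mathbb R^{s\times k_v}$ have columns $g_u$, $u\in N(v)$. It has full column rank almost surely. Visit the vertices in increasing order and set
$$
(\widehat B_{vu})_{u\in N(v)}=(G_v^TG_v)^{-1}G_v^T\Big(y_v-\sum_{c:\,v\in N(c)}\widehat B_{cv}\,g_c\Big). \tag{3}
$$
Entries outside $S$ are zero. We call (3) *sketched peeling* (SketchPeel). It combines classical substitution [5]–[7] with the row-wise least squares of [8]; the use of degeneracy for this problem is due to [10]. Given the sketches, it takes $O(|S|ks+m+n)$ arithmetic operations.

### B. Statistical Analysis

We establish the following:

- SketchPeel is unbiased (Lemma 1);
- its MSE is a weighted sum of the squared entries outside $S$, with weights of order at most $k/s$ (Lemma 2 and Theorem 1); and
- together with direct reads, it is optimal for every pattern and accuracy (Theorem 2).

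The proofs are in the Appendix.

**Lemma 1.** For every $A$, we have $\mathbb E[\widehat B]=A_S$.

**Lemma 2.** There are finite weights $w_{uv}\ge0$, independent of $A$, such that
$$
\mathbb E\|\widehat B-A_S\|_F^2=\sum_{uv\notin S}w_{uv}A_{uv}^2 .
$$

The next lemma is the main tool for bounding these weights.

**Lemma 3.** Let $1\le r\le k$ and $s\ge32k$. There are positive continuous functions $D_1,\dots,D_r$ of a rank-$r$ matrix $G=[g_1,\dots,g_r]\in\mathbb R^{s\times r}$ with the following properties.

(i) $(G^TG)^{-1}\preceq\operatorname{diag}(D_1,\dots,D_r)$.

(ii) For each $i$, if $g_i\sim\mathcal N(0,I_s)$ and the other columns are any fixed linearly independent vectors, then $\mathbb E[D_i^2]\le36/s^2$.

The obvious choice $D_i=\|(G^TG)^{-1}\|$ fails (ii), since the other columns may be nearly dependent. Property (ii) lets us separate the conditioning of a local problem from the error that enters it, at the same cost at every depth of the substitution.

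**Theorem 1.** Let $\beta_v=k_v/(s-k_v-1)$. For every position $uv\notin S$,
$$
\Big|\sqrt{w_{uv}}-\sqrt{\beta_u+\beta_v}\Big|\le\frac{140k}{s}.
$$
Consequently, for every $A$,
$$
\mathbb E\|\widehat B-A_S\|_F^2\le\left(\sqrt{\frac{2k}{s-k-1}}+\frac{140k}{s}\right)^2\|A-A_S\|_F^2\le\frac{700k}{s}\,\|A-A_S\|_F^2 .
$$

If (3) subtracted the true entries in place of the estimated ones, the weight would be exactly $\beta_u+\beta_v$. Theorem 1 therefore bounds the total effect of error propagation. As $k/s\to0$, the factor in the MSE is at most $(2+o(1))k/s$, uniformly over patterns and matrix sizes. We have not optimized the other constants.

We now optimize the use of queries. One query with a coordinate vector reveals a whole row or column, which can then be deleted from the pattern. This leads to the quantity
$$
q_\varepsilon(S)=\min_{T}\left\{|T|+\frac{k(S-T)}{\varepsilon}\right\}, \tag{4}
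$$
where $T$ ranges over all sets of rows and columns.

**Theorem 2.** For every pattern $S$ and every $\varepsilon\in(0,1]$,
$$
\frac{q_\varepsilon(S)}{2404}\le Q_\varepsilon(S)\le2102\,q_\varepsilon(S).
$$
Moreover, a polynomial-time algorithm achieves (2) with probability at least $2/3$ from $O(q_\varepsilon(S))$ non-adaptive queries. Its output is linear in $A$ and unbiased for $A_S$.

Thus adaptivity, bias, nonlinear estimation and unlimited computation together save at most a constant factor on any pattern.

Placing $T$ last in the order shows that $k(S)\le|T|+k(S-T)$. Hence $k(S)\le q_\varepsilon(S)\le k(S)/\varepsilon$, which answers the question of [10].

**Corollary 1.** For every pattern, $Q_\varepsilon(S)$ is $\Omega(k(S))$ and $O(k(S)/\varepsilon)$. For fixed $\varepsilon$, it is $\Theta(k(S))$.

For a Hessian, the pattern is usually the diagonal together with the adjacency pattern of a graph $H$ on the variables. List row $i$ and column $i$ consecutively, following a degeneracy order of $H$. Each vertex then has at most $k(H)+1$ later neighbors.

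**Corollary 2.** For a symmetric matrix and the pattern given by a graph $H$, the guarantee (2) is attained with probability at least $2/3$ from $O((k(H)+1)/\varepsilon)$ products $Ax$. In particular, $O(1/\varepsilon)$ products suffice for every planar graph, regardless of its size and maximum degree.

## IV. Analytical Evaluation

We evaluate (4) on two families of patterns to address two questions:

- do dense rows and columns force many queries?
- does the degeneracy determine the dependence on $\varepsilon$?

### A. Patterns

The first family consists of forests. These can have many dense rows and columns, as well as arbitrarily long chains of substitutions.

The second family combines local and global interactions in an $n\times n$ matrix:
$$
S_{b,h}=\{(i,j):\ |i-j|<b\ \text{ or }\ \min(i,j)\le h\},\qquad 1\le b\le n,\quad 0\le h\le n.
$$

### B. Results

Let $S$ be a forest with vertex cover number $c(S)$. Then $k(S-T)$ is zero if $T$ is a vertex cover and one otherwise, so $q_\varepsilon(S)=\min\{c(S),1/\varepsilon\}$.

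For $S_{b,h}$, deleting either all rows or the first $h$ rows and columns gives $q_\varepsilon\le\min\{n,2h+2b/\varepsilon\}$. Conversely, $q_\varepsilon\ge k(S_{b,h})\ge h$. The band has at least $nb$ edges, and each vertex meets at most $2b$ of them. Deleting at most $n/4$ vertices therefore leaves at least $nb/2$ edges on at most $2n$ vertices, and hence degeneracy at least $b/4$. It follows that $q_\varepsilon(S_{b,h})=\Theta(\min\{n,h+b/\varepsilon\})$.

| Pattern | Order of $k(S)$ | Order of $Q_\varepsilon(S)$ |
|---|---|---|
| Nonempty forest | $1$ | $\min\{c(S),\,1/\varepsilon\}$ |
| Band $S_{b,0}$ | $b$ | $\min\{n,\,b/\varepsilon\}$ |
| Bordered diagonal $S_{1,b}$ | $b$ | $\min\{n,\,b+1/\varepsilon\}$ |

Both questions have a negative answer. Forests need only $O(1/\varepsilon)$ queries, however large their degrees. The last two patterns have comparable degeneracy, yet $1/\varepsilon$ multiplies it in one case and is added to it in the other.

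## V. Conclusions

We determined, up to absolute constants, the number of matrix-vector products needed to learn a near-best approximation with any prescribed sparsity pattern. Specifically, (1) one pair of Gaussian sketches of width $O(k/\varepsilon)$ suffices for a pattern of degeneracy $k$, with no dependence on the size of the matrix; and (2) reading suitable rows and columns and sketching the rest is optimal for every pattern and accuracy. Finding the best leading constant for a given pattern remains open.

## Appendix

### A. Proof of Lemma 3

For a positive definite matrix $K$, define
$$
F_K(d)=\sum_i\log d_i+\log\det(K-\operatorname{diag}d)
$$
on the set $0\prec\operatorname{diag}d\prec K$. The same objective is used to construct maximum entropy knockoffs [12], [13].

The domain is bounded and convex, $F_K$ has a negative definite Hessian, and $F_K\to-\infty$ at the boundary. Hence there is a unique maximizer $d$, which is continuous in $K$ by the implicit function theorem. It satisfies
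$$
1/d_i=\big((K-\operatorname{diag}d)^{-1}\big)_{ii}. \tag{5}
$$
Take $K=G^TG$ and $D_i=1/d_i$. Property (i) follows from $\operatorname{diag}d\prec K$.

By symmetry, it suffices to prove (ii) for $i=r$. Put $j=r-1$, and write $G=[G',g]$ and $K'=G'^TG'$. Let $d'$ maximize $F_{K'}$, and put $\Delta=\operatorname{diag}d'$. When $j=0$, empty sums are zero and empty determinants are one.

*Comparing the two maxima.* By (5), the Schur complement of the leading $j\times j$ block of $K-\operatorname{diag}d$ equals $d_r$. Therefore
$$
\max F_K=F_{K'}(d_1,\dots,d_j)+2\log d_r\le\max F_{K'}+2\log d_r .
$$
For $\theta\ge0$, let
$$
\phi(\theta)=\|g\|^2-g^TG'\Big(K'-\frac{\Delta}{1+\theta}\Big)^{-1}G'^Tg .
$$
If $\phi(\theta)>0$, the point $\big(d'/(1+\theta),\,\phi(\theta)/2\big)$ is feasible for $F_K$, and its Schur complement is $\phi(\theta)/2$. Shrinking $\Delta$ can only increase $\det(K'-\Delta)$, so
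$$
\max F_K\ge\max F_{K'}-j\log(1+\theta)+2\log(\phi(\theta)/2).
$$
Combining the two inequalities gives
$$
D_r^2\le\frac{4(1+\theta)^j}{\phi(\theta)^2}\qquad\text{whenever }\phi(\theta)>0. \tag{6}
$$

*The law of $\phi$.* Let $\eta_1,\dots,\eta_j\in(0,1)$ be the eigenvalues of $K'^{-1/2}\Delta K'^{-1/2}$. The matrix $G'K'^{-1/2}$ has orthonormal columns. Decomposing $g$ along its range and the orthogonal complement gives
$$
\phi(\theta)=X-\sum_{l=1}^j b_l(\theta)\xi_l^2,\qquad b_l(\theta)=\frac{\eta_l}{1+\theta-\eta_l}.
$$
Here $X\sim\chi^2_\nu$ with $\nu=s-j$, the $\xi_l$ are standard normal, and all these variables are independent.

We have $\theta b_l(\theta)\le1$. By (5) applied to $K'$, we also have
$$
\sum_l b_l(\theta)\le\sum_l b_l(0)=\operatorname{Tr}\big(\Delta(K'-\Delta)^{-1}\big)=j. \tag{7}
$$
This holds no matter how badly $G'$ is conditioned.

Let $\theta_*$ be the least $\theta\ge0$ with $\phi(\theta)\ge X/2$. It exists almost surely, because $\phi$ is continuous, nondecreasing and tends to $X$. Markov's inequality applied to $\exp(\frac\theta4\sum_l b_l(\theta)\xi_l^2)$ gives
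$$
\begin{aligned}
\mathbb P(\theta_*>\theta\mid X)&\le e^{-\theta X/8}\prod_l\big(1-\theta b_l(\theta)/2\big)^{-1/2}\\
&\le e^{-\theta X/8}\prod_l\big(1+\theta b_l(\theta)\big)^{1/2}\\
&\le e^{-\theta X/8}(1+\theta)^{j/2}.
\end{aligned}
$$
The second line uses $(1-x/2)^{-1}\le1+x$ on $[0,1]$. The third uses (7) and the AM-GM inequality.

*Integrating the tail.* By (6), $D_r^2\le16(1+\theta_*)^j/X^2$. The chi-square density gives
$$
\mathbb E\big[X^{-2}e^{-\theta X/8}\big]=\frac{(1+\theta/4)^{-(\nu-4)/2}}{(\nu-2)(\nu-4)}\le\frac{(1+\theta)^{-(\nu-4)/8}}{(\nu-4)^2}.
$$
Since $j+4\le4k\le s/8$, we have $\nu-4\ge7s/8\ge28k$, and so $(\nu-4)/8-3j/2\ge2k$. Therefore
$$
\mathbb E[D_r^2]\le\frac{16}{(\nu-4)^2}\left(1+j\int_0^\infty(1+\theta)^{3j/2-1-(\nu-4)/8}\,d\theta\right)\le\frac{24}{(7s/8)^2}\le\frac{36}{s^2}.\qquad\blacksquare
$$

### B. Proof of Lemmas 1 and 2 and Theorem 1

We express the error through a random matrix $W$ that does not depend on $A$, and then bound the second moments of its entries.

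*Step 1: an identity for the error.* Let $Z$ be supported on $S$, with independent standard normal entries there, and independent of the sketch. Put $z_v=(Z_{va})_{a\in N(v)}$. In decreasing order of $v$, define $\lambda_v$ as the unique vector in $\operatorname{range}(G_v)$ such that
$$
\langle\lambda_v,g_a\rangle=Z_{va}-\langle\lambda_a,g_v\rangle\qquad\text{for all }a\in N(v). \tag{8}
$$
In particular, $\lambda_v=0$ if $N(v)$ is empty. By induction, $\lambda_v$ depends only on the variables $(g_a,z_a)$ with $a\ge v$. It is affine in $g_v$ when all other variables are fixed.

For every position, set
$$
W_{uv}=\langle\lambda_v,g_u\rangle+\langle\lambda_u,g_v\rangle .
$$
By (8), $W$ agrees with $Z$ on $S$.

The residual of the least squares problem (3) is $\sum_u(A-\widehat B)_{vu}g_u$. It is orthogonal to $\operatorname{range}(G_v)$, and hence to $\lambda_v$. Summing over $v$ gives $\langle A-\widehat B,W\rangle=0$, that is,
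$$
\langle\widehat B-A_S,Z\rangle=\sum_{uv\notin S}A_{uv}W_{uv}. \tag{9}
$$

*Step 2: a decoupling inequality.* Let $D_{va}$, $a\in N(v)$, be the functions of Lemma 3 evaluated at $G_v$. By property (i),
$$
\|x\|^2\le\sum_{a\in N(v)}D_{va}\langle x,g_a\rangle^2\qquad\text{for all }x\in\operatorname{range}(G_v). \tag{10}
$$

Write $\mathbb E_a$ for expectation over $g_a$ alone. A Gaussian variable $\zeta$ with any mean satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$ and $\mathbb E\zeta^8\le105(\mathbb E\zeta^2)^4$.

Suppose that a random vector $h$ is affine in $g_a$ when all other variables are fixed. Minkowski's inequality gives $(\mathbb E_a\|h\|^4)^{1/2}\le\sqrt3\,\mathbb E_a\|h\|^2$. Apply the Cauchy–Schwarz inequality and property (ii) under $\mathbb E_a$, and then average over the remaining variables. Since $6\sqrt3<11$,
$$
\mathbb E\big[D_{va}\|h\|^2\big]\le\frac{11}{s}\,\mathbb E\|h\|^2 . \tag{11}
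$$
The dependence of $h$ on the other columns of $G_v$ may be arbitrary.

*Step 3: the size of $\lambda_v$.* For $a\in N(v)$, the pair $(g_v,z_v)$ is independent of $(G_v,\lambda_a)$. Using (8), (10), and then (11) with $h=(1,\lambda_a)$, we obtain
$$
\mathbb E\|\lambda_v\|^2\le\sum_{a\in N(v)}\mathbb E\big[D_{va}(1+\|\lambda_a\|^2)\big]\le\frac{11}{s}\sum_{a\in N(v)}\big(1+\mathbb E\|\lambda_a\|^2\big).
$$
Since $k/s\le1/32$ and $11(1+17/32)<17$, induction in decreasing order gives
$$
\mathbb E\|\lambda_v\|^2\le17k/s. \tag{12}
$$

Let $\mu_v=G_v(G_v^TG_v)^{-1}z_v$. Then $\lambda_v-\mu_v$ lies in $\operatorname{range}(G_v)$ and has inner product $-\langle\lambda_a,g_v\rangle$ with $g_a$ for each $a\in N(v)$. The same argument gives
$$
\mathbb E\|\lambda_v-\mu_v\|^2\le\frac{11k}{s}\cdot\frac{17k}{s}=187(k/s)^2. \tag{13}
$$
The proofs of (12) and (13) use only that every vertex has at most $k$ later neighbors.

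*Step 4: leaving one vertex out.* Fix a position $uv\notin S$ with $v<u$. The vector $\lambda_u$ is independent of $g_v$, but $\lambda_v$ may depend on $g_u$. We control this dependence by a leave-one-out comparison, a standard device in high-dimensional regression [14].

Define $\lambda'_c$ by (8) for the pattern with all edges at $u$ removed, using the same order and the same random variables. These vectors satisfy (12) and (13). They are independent of $g_u$ and of the entries of $Z$ on edges at $u$.

For $c\ne u$, put $\delta_c=\lambda_c-\lambda'_c$. This vector lies in $\operatorname{range}(G_c)$, depends only on variables indexed by vertices $a\ge c$, and is affine in $g_c$. Subtracting the two systems gives
$$
\langle\delta_c,g_a\rangle=-\langle\delta_a,g_c\rangle\qquad\text{for }a\in N(c)\setminus\{u\}.
$$
If $u\in N(c)$, there is one further equation:
$$
\langle\delta_c,g_u\rangle=\zeta_c:=Z_{cu}-\langle\lambda_u,g_c\rangle-\langle\lambda'_c,g_u\rangle .
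$$
Here $Z_{cu}$ is independent of the other two terms, and each inner product has independent arguments. By (12),
$$
\mathbb E\zeta_c^2\le1+2\,\mathbb E\|\lambda_u\|^2+2\,\mathbb E\|\lambda'_c\|^2\le25/8 .
$$

The variable $\zeta_c$ is affine in $g_u$, and $\mathbb E\|g_u\|^8=s(s+2)(s+4)(s+6)\le(s+3)^4$. Hölder's inequality under $\mathbb E_u$, with exponents $2,4,4$, yields
$$
\mathbb E\big[D_{cu}\|g_u\|^2\zeta_c^2\big]\le\frac6s\,(s+3)\,105^{1/4}\cdot\frac{25}{8}\le66 .
$$

Let $M_c=\mathbb E[\|g_u\|^2\|\delta_c\|^2]$, and apply (10) to $\delta_c$. In each term with $a\ne u$, integrate over $g_c$ and then use (11) with $h=\|g_u\|\delta_a$. This gives
$$
M_c\le\frac{11}{s}\sum_{a\in N(c)\setminus\{u\}}M_a+66\cdot\mathbf 1\{u\in N(c)\}. \tag{14}
$$
Since $\frac{11}{32}\cdot101+66<101$, induction in decreasing order shows that $M_c\le101$ for all $c\ne u$.

The indicator in (14) vanishes at $c=v$, because $uv\notin S$. It also vanishes at each $c\in N(v)$, because such a vertex lies on the same side as $u$. Applying (14) twice gives
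$$
\mathbb E\langle\delta_v,g_u\rangle^2\le M_v\le101\,(11k/s)^2. \tag{15}
$$

*Step 5: the entries of $W$.* We decompose
$$
W_{uv}=\big[\langle\mu_v,g_u\rangle+\langle\mu_u,g_v\rangle\big]+\langle\lambda_u-\mu_u,g_v\rangle+\langle\lambda'_v-\mu_v,g_u\rangle+\langle\delta_v,g_u\rangle .
$$
The two terms in brackets are uncorrelated, because $z_u$ and $z_v$ are independent, centered, and independent of the sketch. Since $u\notin N(v)$, the mean of the inverse Wishart distribution gives
$$
\mathbb E\langle\mu_v,g_u\rangle^2=\mathbb E\operatorname{Tr}\big((G_v^TG_v)^{-1}\big)=\beta_v .
$$
The same holds with $u$ and $v$ exchanged. Thus the bracket has second moment $\beta_u+\beta_v$.

Each of the next two inner products has independent arguments. Removing the edges at $u$ does not change $\mu_v$, so (13) bounds the $L^2$ norm of each by $\sqrt{187}\,k/s$. By (15) and the triangle inequality,
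$$
\Big|\sqrt{\mathbb EW_{uv}^2}-\sqrt{\beta_u+\beta_v}\Big|\le\big(2\sqrt{187}+11\sqrt{101}\big)\frac ks\le\frac{140k}{s}. \tag{16}
$$
In particular, every entry of $W$ is square integrable.

*Step 6: bias and MSE.* Fix a vertex $c$, and change the signs of $g_c$ and of the entries of $Z$ on edges at $c$. This preserves the joint law of all the variables. By (8), it changes the sign of $\lambda_c$ and leaves the other vectors $\lambda_v$ unchanged. Hence it negates the entries of $W$ at positions containing $c$ and preserves the rest.

For any two distinct positions $e$ and $f$, some vertex belongs to exactly one of them. It follows that $\mathbb E[W_eW_f]=0$.

The estimator $\widehat B$ is independent of $Z$. Squaring (9) and taking expectations therefore proves Lemma 2, with $w_{uv}=\mathbb EW_{uv}^2$. Multiplying (9) by $Z_e=W_e$ for $e\in S$ and taking expectations gives $\mathbb E[\widehat B_e]=A_e$, which is Lemma 1.

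Theorem 1 now follows from (16). Its last inequality uses $s-k-1\ge15s/16$ and $(\sqrt{32/15}+140/\sqrt{32})^2<700$. $\blacksquare$

### C. Proof of Theorem 2

The empty pattern is trivial, so assume that $S\ne\emptyset$.

*Upper bound.* Given $T$, read its rows and columns with $|T|$ queries, and let $k=k(S-T)$. If $k=0$, this determines $A_S$. Otherwise, run SketchPeel on the remaining submatrix with $s=\lceil1050k/\varepsilon\rceil$, padding the query vectors with zeros.

All queries are non-adaptive, and the output is linear and unbiased. By Theorem 1 and Markov's inequality,
$$
\|\widehat B-A_S\|_F^2\le2\varepsilon\|A-A_S\|_F^2
$$
with probability at least $2/3$. By (1), this implies (2). The number of queries is at most $|T|+2102k/\varepsilon$.

To choose $T$ in polynomial time, we round a fractional orientation, as in work on density deletion [15]. Minimize $\sum_v\alpha_v+\kappa/\varepsilon$ over nonnegative variables subject to
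$$
\alpha_u+\alpha_v+\gamma_{e,u}+\gamma_{e,v}\ge1\quad(e=uv\in S),\qquad\sum_{e\ni v}\gamma_{e,v}\le\kappa\quad(\text{all }v).
$$
The value of this linear program is at most $q_\varepsilon(S)$. Indeed, take $\alpha$ to be the indicator of an optimal set in (4), and assign each remaining edge to its earlier endpoint in a degeneracy order.

Given an optimal solution, let $T=\{v:\alpha_v\ge1/4\}$, so that $|T|\le4\sum_v\alpha_v$. Every edge of $S-T$ has $\gamma_{e,u}+\gamma_{e,v}\ge1/2$. A subgraph of $S-T$ on $p$ vertices therefore has at most $2\kappa p$ edges, and hence a vertex of degree at most $4\kappa$. It follows that $|T|+k(S-T)/\varepsilon\le4q_\varepsilon(S)$.

*Lower bound.* Suppose that an algorithm succeeds with $t$ queries. We have $t\ge1$, since matrices supported on $S$ must be recovered exactly. Now let
$$
\kappa=\min_{|T|\le4t}k(S-T).
$$
We show that $\kappa<2400\,\varepsilon t$, which gives $q_\varepsilon(S)\le4t+\kappa/\varepsilon\le2404\,t$. We may assume that $\kappa\ge1$.

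We first find edge weights that are spread over many vertices. For a probability vector $x$ on $S$, put $a_v=\sum_{e\ni v}x_e$. These numbers sum to one over the rows, and also over the columns. Let $\mathcal X$ be the polytope of all such $x$ satisfying
$$
\kappa x_e\le a_v\qquad\text{whenever }v\in e. \tag{17}
$$
It contains the uniform distribution on the edges of any subgraph with minimum degree at least $\kappa$.

Let $\pi$ be any probability vector on the vertices. The set $T=\{v:\pi_v>1/(4t)\}$ has at most $4t$ elements, so $S-T$ contains a subgraph with minimum degree at least $\kappa$. The uniform distribution on its edges satisfies $\sum_v\pi_va_v\le1/(2t)$. By the minimax theorem, there is a single $x\in\mathcal X$ such that
$$
a_v\le\frac1{2t}\qquad\text{for all }v. \tag{18}
$$

We next define a random input. Let $C$ be indexed by the rows and columns with $a_v>0$. Its entries are independent centered Gaussians, with variance $\tau=|S|$ on $S$ and variance one elsewhere. Set $A_{uv}=\sqrt{a_ua_v}\,C_{uv}$ on these rows and columns, and set all other entries to zero. Then
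$$
\mathbb E\|A-A_S\|_F^2\le1. \tag{19}
$$

Fix the internal randomness of the algorithm. Each query to $A$ is equivalent to one query to $C$. Let $P$ and $P'$ be the orthogonal projections onto the spans of the resulting left and right query vectors. Let $p_v$ be the diagonal entry of $P$ or $P'$ at vertex $v$, so that $\sum_vp_v\le t$.

Each query is determined by earlier answers. By induction on the queries, the law of $C$ given the transcript is therefore the prior conditioned on the observed linear equations, as if the queries had been fixed in advance (see also [16]). This law is Gaussian, on a translate of the subspace
$$
\mathcal K=\{Y:\ PY=0,\ YP'=0\}.
$$
If $\sigma_f^2\in\{1,\tau\}$ denotes the prior variance at position $f$, the conditional variance of $C_e$ is the supremum of $Y_e^2/\sum_f(Y_f^2/\sigma_f^2)$ over nonzero $Y\in\mathcal K$, or zero if there is no such $Y$.

Consider an edge $e$ with $x_e>0$, row $u$ and column $v$. Take
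$$
Y=(I-P)\mathbf e_u\mathbf e_v^T(I-P')\in\mathcal K,
$$
where $\mathbf e_u$ and $\mathbf e_v$ are coordinate vectors. With $\rho_e=(1-p_u)(1-p_v)$, we have $Y_e=\|Y\|_F^2=\rho_e$. If $\rho_e>0$, then
$$
\operatorname{Var}(C_e\mid\text{transcript})\ge\frac{\rho_e^2}{\rho_e-\rho_e^2+\rho_e^2/\tau}\ge\frac{\rho_e}{p_u+p_v+1/\tau}.
$$
The final bound is trivial if $\rho_e=0$.

Let $\Gamma$ be the trace of the conditional covariance of $A_S$. Summing over edges with $x_e>0$ and applying the Cauchy–Schwarz inequality gives
$$
\Gamma\ge\sum_{e=uv}\frac{a_ua_v\rho_e}{p_u+p_v+1/\tau}\ge\frac{\big(\sum_ex_e\sqrt{\rho_e}\big)^2}{\sum_{e=uv}x_e^2\,(p_u+p_v+1/\tau)/(a_ua_v)} .
$$
Since $\sqrt{\rho_e}\ge1-p_u-p_v$, (18) gives
$$
\sum_ex_e\sqrt{\rho_e}\ge1-\sum_va_vp_v\ge\frac12 .
$$
By (17), for each vertex $u$ with $a_u>0$,
$$
\sum_{e=uv}\frac{x_e^2}{a_ua_v}\le\frac1\kappa\sum_{e\ni u}\frac{x_e}{a_u}=\frac1\kappa .
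$$
In particular, each summand is at most $1/\kappa$. The denominator is therefore at most $t/\kappa+|S|/(\tau\kappa)\le2t/\kappa$. We conclude that, for every transcript,
$$
\Gamma\ge\frac{\kappa}{8t}. \tag{20}
$$

It remains to turn (20) into a bound on the success probability. Let $\Xi$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\omega_i$ summing to $\Gamma$. For $\theta>0$,
$$
\mathbb Ee^{-\theta\|\Xi\|^2}\le\prod_i(1+2\theta\omega_i)^{-1/2}\le(2\theta\Gamma)^{-1/2}.
$$
Markov's inequality with $\theta=25/(2\Gamma)$ gives $\mathbb P(\|\Xi\|^2\le\Gamma/25)\le e^{1/2}/5<1/3$.

The output $B$ is determined by the transcript, so this applies conditionally to $\Xi=A_S-B$. By (20),
$$
\mathbb P\Big(\|B-A_S\|_F^2\le\frac{\kappa}{200t}\Big)<\frac13 .
$$
By (19), $\mathbb P(\|A-A_S\|_F^2>4)\le1/4$. By (1), success requires $\|B-A_S\|_F^2\le3\varepsilon\|A-A_S\|_F^2$.

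If $\kappa\ge2400\,\varepsilon t$, then $12\varepsilon\le\kappa/(200t)$, and the success probability on this random input is at most $1/3+1/4<2/3$. This holds for every value of the internal randomness, contradicting the guarantee of the algorithm. Hence $\kappa<2400\,\varepsilon t$. $\blacksquare$
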